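\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Rk}{Rk}

\begin{document}

\title{A double counting proof of the worst case leakage theorem for linear
coset coding on wire-tap networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mart\'inez-Pe\~nas and Matsumoto determined the worst case information leakage
of coset coding with a nested pair of $\F_q$-linear matrix codes, for uniform
messages and uniform encoding. It is given by the relative dimension/rank
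support profile and the relative generalized matrix weights of the dual pair.
Their proof passes from entropies to kernels, and then to dual codes by the
duality theory of subspaces. In this work, we prove their theorem for all its
parameters by computing one probability in two ways: the probability that a
random codeword and a random matrix supported on the wire-tapped space have
trace product one. The only linear algebra behind this computation is that the
nonempty fibres of a linear map have equal sizes. We then recover the optimal
linear schemes for noiseless networks by the classical construction, and we
shorten the proof of the duality theorem for generalized matrix weights.
\end{abstract}

\section{Introduction}

In linear network coding \cite{ahlswede, li}, the nodes of a network forward
linear combinations of the packets that they receive. A wire-tapper therefore
sees linear combinations of the source packets. Silva and Kschischang
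\cite{silva} showed that coset coding \cite{ozarow} with rank-metric codes can
hide the message from such an adversary whatever the network code is, a
property known as universal security.

The leakage of coset coding is measured by generalized weights of dual codes.
This was found by Wei \cite{wei} for the wire-tap channel of type II, and by
Kurihara, Matsumoto and Uyematsu \cite{rgrw} for networks over $\F_q$ and code
pairs that are linear over $\F_{q^m}$. Mart\'inez-Pe\~nas and Matsumoto
\cite{source} treated all $\F_q$-linear pairs, by means of relative
dimension/rank support profiles (RDRPs) and relative generalized matrix weights
(RGMWs). Their main result, on which their constructions rest, is the worst
case leakage theorem \cite[Theorem 3]{source}, later published as
\cite[Theorem 1]{journal}.

The proof in \cite{source} is not long, but it is indirect. Entropies are
written as dimensions of kernels, and these are converted into dimensions of
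subcodes of the dual codes. The conversion needs a characterization of rank
support spaces, a description of their duals, and the dimension formulas for
duals, sums and intersections. The recent treatment by $q$-polymatroids
\cite{byrne} also computes entropies from kernels, and it quotes both the
duality formula and the leakage formula.

In this work, we reach the dual codes in one step, Equation (\ref{eq count})
below, and none of those auxiliary results is needed. The device is not new:
averaging a bilinear form over either of its variables is the usual way to
compute its bias \cite{gowers, lovett}. Our contribution is its application to
the leakage theorem, which we have not seen elsewhere.

Sections II and III contain only definitions. In Section IV, we prove the
leakage theorem, and we deduce the optimal linear schemes for noiseless
networks. In Section V, we use the same bilinear form to prove the duality
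theorem for generalized matrix weights. Finally, in Section VI, we compare our
arguments with the earlier ones.

\section{Coset coding schemes on wire-tap networks}

\subsection{Notation}

Throughout, $m$ and $n$ are positive integers, $\F$ is any field and $\F_q$ is
the field of order $q$. A linear code is a subspace of $\F^{m \times n}$. We
write $\Row(B)$ and $\Rk(B)$ for the row space and the rank of a matrix $B$; a
matrix with no rows has row space $\{0\}$. Entropy $H$ and mutual information
$I$ are taken in base $q$, so one unit of information is $\log_2(q)$ bits.

\subsection{Wire-tapping model}

The source sends $n$ packets of length $m$, namely the columns of a matrix
$C \in \F_q^{m \times n}$. An adversary who taps $\mu$ links learns $CB^T$,
where the rows of $B \in \F_q^{\mu \times n}$ are the coding vectors of those
links. Security is to be universal, so worst cases are taken over all matrices
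$B$, as in \cite{silva, source}.

\subsection{Encoding with a pair of linear codes}

\begin{definition}[\textbf{Nested coset coding \cite{rgrw, source}}]
\label{def scheme}
Let $\cC_2 \subsetneqq \cC_1 \subseteq \F_q^{m \times n}$ be linear codes, let
$\ell = \dim(\cC_1/\cC_2)$, and let $\psi$ be an isomorphism from $\F_q^\ell$
onto a complement of $\cC_2$ in $\cC_1$. The message $\bx$ is uniform in
$\F_q^\ell$ and is sent as
\[ C = \psi(\bx) + R, \]
where $R$ is uniform in $\cC_2$ and independent of $\bx$.
\end{definition}

Thus $C$ is uniform in $\cC_1$, and $C$ determines $\bx$.

\section{Parameters of nested linear code pairs}

\begin{definition}[\textbf{Trace product and dual code}]
For $Z, V \in \F^{m \times n}$ with rows $\mathbf{z}_i$ and $\mathbf{v}_i$, put
\[ \langle Z, V \rangle = \sum_{i=1}^m \mathbf{z}_i \cdot \mathbf{v}_i. \]
The dual $\cC^\perp$ of a linear code $\cC$ consists of those $V$ with
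$\langle Z, V \rangle = 0$ for all $Z \in \cC$.
\end{definition}

\begin{definition}[\textbf{Rank support spaces \cite{source}}]
For a subspace $\cL \subseteq \F^n$, let $\cV_\cL$ be the space of $m \times n$
matrices all of whose rows lie in $\cL$.
\end{definition}

\begin{definition}[\textbf{RDRPs and RGMWs \cite{source}}]
\label{def parameters}
For linear codes $\cD_2 \subsetneqq \cD_1 \subseteq \F^{m \times n}$ and a
subspace $\cL \subseteq \F^n$, abbreviate
\[ \delta(\cL) = \dim(\cD_1 \cap \cV_\cL) - \dim(\cD_2 \cap \cV_\cL). \]
For $0 \leq \mu \leq n$ and $1 \leq r \leq \dim(\cD_1/\cD_2)$, the RDRP, the
RGMW and the relative rank distance of the pair are
\begin{align*}
K_{M,\mu}(\cD_1,\cD_2) &= \max \{ \delta(\cL) \mid \dim(\cL) \leq \mu \}, \\
d_{M,r}(\cD_1,\cD_2) &= \min \{ \dim(\cL) \mid \delta(\cL) \geq r \}, \\
d_R(\cD_1,\cD_2) &= \min \{ \Rk(V) \mid V \in \cD_1 \setminus \cD_2 \}.
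\end{align*}
When $\cD_2 = \{0\}$, it is dropped from the notation, and the numbers
$d_{M,r}(\cD_1)$ are called generalized matrix weights (GMWs).
\end{definition}

\section{Universal security by double counting}

\subsection{Computing the information leakage}

We will use the following fact: \emph{a linear map sends a uniform element of a
finite vector space to a uniform element of its image}. It holds because the
nonempty fibres are cosets of the kernel. In particular, a nonzero linear form
over $\F_q$ takes the value $1$ with probability $1/q$, whereas the zero form
never takes it.

\begin{proposition} \label{prop entropy}
Let $Z$ be uniform in a linear code $\cC \subseteq \F_q^{m \times n}$, let
$B \in \F_q^{\mu \times n}$ and let $\cL = \Row(B)$. Then
\[ H(ZB^T) = \dim(\cV_\cL) - \dim(\cC^\perp \cap \cV_\cL). \]
\end{proposition}
\begin{proof}
Take $V$ uniform in $\cV_\cL$ and independent of $Z$. For fixed $Z$, the form
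$\langle Z, \cdot \rangle$ vanishes on $\cV_\cL$ exactly when each row of $Z$
is orthogonal to $\cL$, that is, when $ZB^T = 0$. For fixed $V$, the form
$\langle \cdot, V \rangle$ vanishes on $\cC$ exactly when $V \in \cC^\perp$.
Conditioning once on $Z$ and once on $V$ gives
\begin{equation} \label{eq count}
\Pr[ZB^T \neq 0] = q \Pr[\langle Z, V \rangle = 1] = \Pr[V \notin \cC^\perp].
\end{equation}
Since $ZB^T$ is uniform on a set that contains $0$, we conclude that
\[ q^{-H(ZB^T)} = \Pr[ZB^T = 0]
 = \frac{\#(\cC^\perp \cap \cV_\cL)}{\# \cV_\cL}. \qedhere \]
\end{proof}

We may now prove \cite[Theorem 3]{source}, together with the exact formula
\cite[Proposition 4]{source}.

\begin{theorem}[\textbf{Worst case leakage \cite{source}}] \label{thm main}
Let $\cC_2 \subsetneqq \cC_1 \subseteq \F_q^{m \times n}$, $\ell$, $\bx$ and
$C$ be as in Definition \ref{def scheme}. For every
$B \in \F_q^{\mu \times n}$, with $\cL = \Row(B)$, we have
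\begin{equation} \label{eq leakage}
I(\bx; CB^T) = \dim(\cC_2^\perp \cap \cV_\cL) - \dim(\cC_1^\perp \cap \cV_\cL).
\end{equation}
Moreover, for $0 \leq \mu \leq n$ and $1 \leq r \leq \ell$:
\begin{enumerate}
\item The largest leakage from at most $\mu$ links is
$K_{M,\mu}(\cC_2^\perp, \cC_1^\perp)$ units.
\item The fewest links that can leak at least $r$ units is
$d_{M,r}(\cC_2^\perp, \cC_1^\perp)$.
\item The largest $t$ such that $t$ links never leak any information is
$d_R(\cC_2^\perp, \cC_1^\perp) - 1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given $\bx$, the observation $CB^T$ is a translate of $RB^T$, and $R$ is
independent of $\bx$. Hence
\[ I(\bx; CB^T) = H(CB^T) - H(RB^T), \]
and Proposition \ref{prop entropy}, applied to $\cC_1$ and $\cC_2$, gives
(\ref{eq leakage}). The identity matrix $B$ leaks all $\ell$ units, so
$\dim(\cC_2^\perp/\cC_1^\perp) = \ell$ by (\ref{eq leakage}), and the
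parameters in the statement are defined.

The row spaces of the matrices with at most $\mu$ rows are the subspaces of
dimension at most $\mu$. Thus (\ref{eq leakage}) turns items 1 and 2 into
Definition \ref{def parameters}. Finally, (\ref{eq leakage}) is positive
exactly when $\Row(V) \subseteq \Row(B)$ for some
$V \in \cC_2^\perp \setminus \cC_1^\perp$. For a given $V$, such a $B$ with
$\mu$ rows exists exactly when $\mu \geq \Rk(V)$. This is item 3.
\end{proof}

\subsection{Optimal linear schemes in the noiseless case}

For completeness, we derive the principal application,
\cite[Theorem 4]{source}. The bound and the codes are those of Delsarte
\cite{delsarte} and Gabidulin \cite{gabidulin}, and we claim no novelty in this
subsection. Here $\cC_1 = \F_q^{m \times n}$, and $t$ is the threshold in item
3 of Theorem \ref{thm main}.

\begin{theorem}[\textbf{Optimal schemes \cite{source}}] \label{thm optimal}
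Put $M = \max\{m,n\}$ and $N = \min\{m,n\}$. Every linear pair
$\cC_2 \subsetneqq \F_q^{m \times n}$ satisfies $\ell \leq M(N-t)$. Conversely:
\begin{enumerate}
\item Each $1 \leq \ell \leq mn$ occurs for such a pair with
$t = N - \lceil \ell/M \rceil$.
\item Each $0 \leq t < N$ occurs for such a pair with $\ell = M(N-t)$.
\end{enumerate}
\end{theorem}
\begin{proof}
As $\cC_2$ varies, $\cD = \cC_2^\perp$ runs over all nonzero linear codes, and
Theorem \ref{thm main} gives $\ell = \dim(\cD)$ and $t = d_R(\cD) - 1 < N$.
Transposition preserves dimensions and ranks, so we may work with $M \times N$
matrices. Deleting $t$ columns is injective on $\cD$, since a matrix in the
kernel has rank at most $t$. Hence $\ell \leq M(N-t)$.

For item 1, let $k = \lceil \ell/M \rceil \leq N$ and fix an $N$-dimensional
$\F_q$-subspace $\mathcal{U} \subseteq \F_{q^M}$. A nonzero polynomial
$\sum_{i=0}^{k-1} F_i x^{q^i}$ over $\F_{q^M}$ has at most $q^{k-1}$ roots, so
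it induces an $\F_q$-linear map $\mathcal{U} \longrightarrow \F_{q^M}$ of rank
at least $N-k+1 > 0$. In fixed bases, these maps and zero form a linear code of
dimension $Mk \geq \ell$. Any $\ell$-dimensional subcode $\cD$ gives
$t \geq N-k$, and the bound forces equality. Item 2 is item 1 for
$\ell = M(N-t)$.
\end{proof}

\begin{remark}
The statement in \cite{source} also lists $t = N$ in item 2. That value gives
$\ell = 0$, so there is no message and the inclusion of the codes is not
strict.
\end{remark}

\section{Duality of GMWs}

We now prove \cite[Theorem 7]{source}, over an arbitrary field. For a linear
code $\cC \subseteq \F^{m \times n}$ and $p \in \mathbb{Z}$, let $W_p(\cC)$ be
the set of weights $d_{M,r}(\cC)$ with $1 \leq r \leq \dim(\cC)$ and
$r \equiv p \pmod m$, and let
$\overline{W}_p(\cC) = \{ n+1-d \mid d \in W_p(\cC) \}$.

\begin{theorem}[\textbf{Duality \cite{source}}] \label{thm duality}
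If $\cC \subseteq \F^{m \times n}$ is a linear code of dimension $k$ and
$p \in \mathbb{Z}$, then $\{1, 2, \ldots, n\}$ is the disjoint union of
$W_p(\cC^\perp)$ and $\overline{W}_{p+k}(\cC)$.
\end{theorem}
\begin{proof}
Write $\cL^\perp$ for the dual of $\cL \subseteq \F^n$ under the dot product.
The trace product on $\cC \times \cV_\cL$ has left kernel
$\cC \cap \cV_{\cL^\perp}$ and right kernel $\cC^\perp \cap \cV_\cL$. Its
matrix has equal row and column ranks, so
\[ k - \dim(\cC \cap \cV_{\cL^\perp})
 = m \dim(\cL) - \dim(\cC^\perp \cap \cV_\cL). \]
For $0 \leq j \leq n$, let $a_j$ and $b_j$ be the maxima of
$\dim(\cC \cap \cV_\cL)$ and $\dim(\cC^\perp \cap \cV_\cL)$ over
$\dim(\cL) = j$. Since $\cL^\perp$ runs over all subspaces of dimension $n-j$,
we obtain
\begin{equation} \label{eq profile}
b_j = a_{n-j} + mj - k.
\end{equation}
Each sequence is nondecreasing, from $0$ to the dimension of its code. Hence
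all GMWs lie in $\{1, \ldots, n\}$, the indices $r$ with $d_{M,r}(\cC) = j$ are
the integers in $(a_{j-1}, a_j]$, and likewise for $\cC^\perp$.

Fix $1 \leq j \leq n$. Then $j \in W_p(\cC^\perp)$ means that
$p + m\mathbb{Z}$ meets $(b_{j-1}, b_j]$. Similarly,
$j \in \overline{W}_{p+k}(\cC)$ means that $p + k + m\mathbb{Z}$ meets
$(a_{n-j}, a_{n-j+1}]$. Translating by $mj-k$ and using (\ref{eq profile}), the
latter says that $p + m\mathbb{Z}$ meets $(b_j, b_{j-1}+m]$, where
$b_j \leq b_{j-1}+m$. The disjoint union
\[ (b_{j-1}, b_j] \cup (b_j, b_{j-1}+m] \]
contains precisely $m$ consecutive integers, so $p + m\mathbb{Z}$ meets exactly
one of its two parts.
\end{proof}

\section{Relation with the existing proofs}

\subsection{Proofs of the leakage theorem}

The proof in \cite{source} uses the map $f(D) = DB^T$, as does
\cite[Proposition 16]{journal}. Written out in full, it has these steps:
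\begin{enumerate}
\item Uniformity gives $I(\bx; CB^T) = \dim f(\cC_1) - \dim f(\cC_2)$.
\item The rank-nullity theorem expresses each term through
$\cC_i \cap \ker(f)$.
\item The characterization of rank support spaces \cite[Theorem 1]{source}
gives $\ker(f) = \cV_{\cL^\perp}$.
\item Their duality \cite[Proposition 1]{source} identifies this space with
$(\cV_\cL)^\perp$.
\item A computation, left to the reader in \cite{source}, passes from
$\cC_i \cap (\cV_\cL)^\perp$ to $\cC_i^\perp \cap \cV_\cL$. It uses the dual of
an intersection and the dimensions of duals and sums, and is a form of Forney's
duality lemmas \cite{forney}.
\item A second description of RGMWs, by rank weights of subcodes
\cite[Theorem 2]{source}, gives the threshold $t$.
\end{enumerate}
In the language of $q$-polymatroids, the entropy computation in steps 1 to 3
corresponds to \cite[Theorem 14]{byrne}, and steps 4 and 5 to
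\cite[Lemma 12]{byrne}. The statement of Proposition \ref{prop entropy} is thus
implicit in these works. Forney's lemmas also appear in a recent account of the
Hamming case \cite[Section 2]{geil}.

We keep the uniformity argument of step 1. Steps 2 to 5 are replaced by
(\ref{eq count}), and step 6 by reading off when (\ref{eq leakage}) is
positive. The proof of Theorem \ref{thm main} does not use
$\cC^{\perp\perp} = \cC$, the formula $\dim(\cC^\perp) = mn - \dim(\cC)$, or
even the value of $\dim(\cV_\cL)$, which cancels. Equation (\ref{eq count}) is
the bias computation of \cite{gowers, lovett} written without characters. It
may be seen as a counting proof that row rank equals column rank over $\F_q$,
so that fact is not assumed there either.

\subsection{Proofs of the duality theorem}

Equation (\ref{eq profile}) is due to Forney \cite{forney} in the Hamming case,
and a general version is \cite[Theorem 3.1]{xu}. The proofs in
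\cite[Theorem 2.2]{xu} and \cite[Theorem 2.18]{digiusto} show that the two sets
in Theorem \ref{thm duality} are disjoint, show that the weights increase
strictly along each residue class, and then compare cardinalities. The
intervals that we use already occur in the disjointness argument of
\cite[Lemma 2.3]{xu}. Our only addition is that together they cover each
residue exactly once, which removes the other two steps.

\begin{thebibliography}{99}

\bibitem{ahlswede}
R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, ``Network information flow,''
\emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.

\bibitem{byrne}
E. Byrne, J. V. Dinesen, R. Freij-Hollanti and C. Hollanti, ``A $q$-polymatroid
framework for information leakage in secure linear network coding,''
arXiv:2601.07567, 2026.

\bibitem{delsarte}
P. Delsarte, ``Bilinear forms over a finite field, with applications to coding
theory,'' \emph{J. Combin. Theory Ser. A}, vol. 25, 1978.

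\bibitem{digiusto}
A. Di Giusto, E. Gorla and A. Ravagnani, ``A distance-free approach to
generalized weights,'' arXiv:2512.17542, 2025.

\bibitem{forney}
G. D. Forney, Jr., ``Dimension/length profiles and trellis complexity of linear
block codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, 1994.

\bibitem{gabidulin}
E. M. Gabidulin, ``Theory of codes with maximum rank distance,''
\emph{Probl. Peredachi Inf.}, vol. 21, 1985.

\bibitem{geil}
O. Geil, ``Considerate ramp secret sharing,'' arXiv:2412.17987.

\bibitem{gowers}
W. T. Gowers and J. Wolf, ``Linear forms and higher-degree uniformity for
functions on $\F_p^n$,'' \emph{Geom. Funct. Anal.}, vol. 21, 2011.

\bibitem{rgrw}
J. Kurihara, R. Matsumoto and T. Uyematsu, ``Relative generalized rank weight
of linear codes and its applications to network coding,''
\emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.

\bibitem{li}
S.-Y. R. Li, R. W. Yeung and N. Cai, ``Linear network coding,''
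\emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.

\bibitem{lovett}
S. Lovett, ``The analytic rank of tensors and its applications,''
arXiv:1806.09179, 2018.

\bibitem{source}
U. Mart\'inez-Pe\~nas and R. Matsumoto, ``Unifying notions of generalized
weights for universal security on wire-tap networks,'' in \emph{Proc. 54th
Allerton Conf.}, 2016, arXiv:1607.01263.

\bibitem{journal}
U. Mart\'inez-Pe\~nas and R. Matsumoto, ``Relative generalized matrix weights
of matrix codes for universal security on wire-tap networks,''
\emph{IEEE Trans. Inf. Theory}, vol. 64, 2018, arXiv:1612.01888.

\bibitem{ozarow}
L. H. Ozarow and A. D. Wyner, ``Wire-tap channel II,''
\emph{AT\&T Bell Lab. Tech. J.}, vol. 63, 1984.

\bibitem{silva}
D. Silva and F. R. Kschischang, ``Universal secure network coding via
rank-metric codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{wei}
V. K. Wei, ``Generalized Hamming weights for linear codes,''
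\emph{IEEE Trans. Inf. Theory}, vol. 37, 1991.

\bibitem{xu}
Y. Xu, H. Kan and G. Han, ``A Galois connection approach to Wei-type duality
theorems,'' arXiv:2011.13599, 2020.

\end{thebibliography}

\end{document}
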